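# Worst-case sizes of classification trees grown from weak splits by power-divergence criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih (1999) introduced two families of splitting criteria, $C(\lambda)$ and $D(\lambda)$ with $\lambda>-1$, and compared their members on a single split. We ask how many leaves each member needs to reach resubstitution error $\varepsilon$. The candidate splits are assumed only to beat guessing by a fixed advantage, for every grouping of the classes into two and every weighting of the sample. For fixed advantage and number of classes, a size polynomial in $1/\varepsilon$ and free of the sample size $N$ is always sufficient for $C(\lambda)$ if and only if $\lambda<1$, and for $D(\lambda)$ if and only if $1\le\lambda<2$. The worst-case rates outside these ranges are determined. With three or more classes and small fixed advantage and error, the size has order $\log N$ for the chi-squared criterion $C(1)$ and for $D(2)$, order $N^{1-1/\lambda}$ for $C(\lambda)$ with $\lambda>1$, and order $N^{1-2/\lambda}$ for $D(\lambda)$ with $\lambda>2$. For $D(\lambda)$ with $\lambda<1$ it is $\exp(\varepsilon^{-b+o(1)})$ as $\varepsilon\to0$, where $b=\min(1,1-\lambda)$.

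*Keywords:* Boosting, classification tree, mean posterior improvement, power divergence, splitting criteria

## 1 Introduction

Splitting criteria are often compared through the splits that they favor in one node. Taylor and Silverman (1993) formulated the exclusivity preference property and proposed the mean posterior improvement (MPI) criterion. Breiman (1996) identified the ideal splits of the Gini and entropy criteria. Shih (1999) used the power divergence of Read and Cressie (1988) to build two families, $C(\lambda)$ and $D(\lambda)$, whose members all have exclusivity preference. Among splits that keep every class whole, he found that $C(\lambda)$ favors balance for $\lambda<1$ and isolates the smallest class for $\lambda>1$. For $D(\lambda)$ the corresponding ranges are $\lambda$ below about $1.79$ and $\lambda\ge2$.

Whole trees are studied in Kearns and Mansour (1999). For two classes, they assume that a split slightly better than guessing is always available, and they bound the tree size for three impurity functions. Takimoto and Maruoka (2003) treat several classes under an assumption on information gain. Choromanska and Langford (2015) and Choromanska, Choromanski and Bojarski (2016) analyze another multiclass criterion, assuming that its value stays above a fixed level in every node. These arguments follow the decrease of an impurity function. Apart from $C(0)$, Shih's criteria are not defined as such decreases. We know of no published size bound for them, except where they choose the same splits as the entropy or Gini criterion.

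This paper asks which members of the two families turn weak splits into small trees. The answer is $C(\lambda)$ for $\lambda<1$ and $D(\lambda)$ for $1\le\lambda<2$. Thus the values $1$ and $2$ from Shih's one-split analysis are exact thresholds for the whole tree, and the second family has a further threshold at the MPI criterion. The two upper thresholds appear only when there are at least three classes.

Section 2 gives the setting and basic bounds on the criteria. An index that does not increase as the tree grows is constructed in Section 3. It yields one upper bound for both families in Section 4. Four examples in Section 5 give the lower bounds, and Section 6 concludes.

## 2 Criteria and weak splits

A learning sample has $N\ge2$ objects from at most $J\ge2$ classes, and priors are estimated from it. A set of binary predictors is fixed in advance. These are the candidate splits.

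The *mass* $w$ of a node is the fraction of the sample that it contains. Its class proportions are $p_j$, and $q=1-\max_jp_j$. Classes absent from a node are left out of sums. The *error* of a tree is the sum of $wq$ over its leaves.

A split produces children $L$ and $R$, with class proportions $p_{jL}$ and $p_{jR}$. We name them so that the fraction $\alpha$ of the node sent to $L$ is at most $1/2$. Put $u_j=p_{jL}/p_j$ and $v_j=p_{jR}/p_j$. Then $t_j=\alpha u_j$ is the fraction of class $j$ sent to $L$, and

$$\alpha u_j+(1-\alpha)v_j=1,\qquad \sum_jp_ju_j=1,\qquad u_j\le1/\alpha,\qquad v_j\le2. \tag{1}$$

For $\lambda>-1$, let

$$f(u)=\frac{u^{1+\lambda}-1-(1+\lambda)(u-1)}{\lambda(1+\lambda)},$$

with $f(u)=u\log u-u+1$ at $\lambda=0$. Shih's families can be written as

$$C(\lambda)=\sum_jp_j\{\alpha f(u_j)+(1-\alpha)f(v_j)\},\qquad D(\lambda)=\alpha(1-\alpha)C(\lambda).$$

The members $C(0)$, $C(1)$ and $D(1)$ are proportional to the entropy, chi-squared and MPI criteria. We treat the families together by writing

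$$S=\{\alpha(1-\alpha)\}^\kappa C(\lambda),\qquad \kappa\in\{0,1\}.$$

A split with an empty child has $S=0$.

The letters $c$ and $K$ denote positive constants that depend only on $\lambda$ and $\kappa$ and may change between occurrences. We write $x\asymp y$ for $cy\le x\le Ky$. The function $f$ is convex and nonnegative, with $f(1)=f'(1)=0$ and $f''(u)=u^{\lambda-1}$. From its formula,

$$f(u)\asymp(u-1)^2\quad(0\le u\le2),\qquad\quad f(u)\asymp\begin{cases}u^{1+\lambda}&\lambda>0\\ u\log u&\lambda=0\\ u&\lambda<0\end{cases}\quad(u\ge2). \tag{2}$$

The results are expressed through the numbers

$$\rho=\frac{\lambda}{1+\kappa},\qquad \ell=\max(1,\lambda-\kappa),\qquad \nu=1-\frac1\ell,\qquad b=\begin{cases}\min(1,1-\lambda)&\text{if }\kappa=1,\ \lambda<1\\0&\text{otherwise.}\end{cases}$$

Note that $\nu>0$ if and only if $\rho>1$.

**Definition 1** An *$S$-tree* is a tree in which only impure nodes are split, each by a candidate that maximizes $S$ in that node.

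Ties may be broken in any way, and any stopping or pruning rule may be used.

**Definition 2** A sample has *advantage* $\gamma\in(0,1/2]$ if the following holds. For every division of its classes into two nonempty groups and every probability weighting of its objects, some candidate or its complement predicts the group with weighted error at most $1/2-\gamma$.

This is the weak hypothesis assumption of Kearns and Mansour (1999), applied to each two-group problem as in Schapire (1997).

We first bound $S$ from above. Let

$$\psi(u)=(u-1)^2\max(1,u)^{\ell-1},\qquad Z=\alpha\sum_jp_j\psi(u_j).$$

**Lemma 1** Every split satisfies the following.

1. $S\le KZ$.
2. If $\mu>0$ and $\mu\ge\lambda$, then $S\le K\alpha^{1+\kappa}\max_ju_j^\mu$, where $K$ may also depend on $\mu$.

**Proof.** By (1) and (2),

$$(1-\alpha)f(v_j)\le K\alpha^2(u_j-1)^2. \tag{3}$$

Also $f(u)\le K(u-1)^2\max(1,u)^{\ell+\kappa-1}$, because $\ell+\kappa\ge\max(1,\lambda)$. Since $\alpha\max(1,u_j)\le1$, we get $\alpha^\kappa f(u_j)\le K\psi(u_j)$. With (3), this proves part 1.

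For part 2, (1) gives $\sum_jp_j(u_j-1)^2\le1/\alpha$. By (3), the right child contributes at most $K\alpha$ to $C(\lambda)$. As $f(u)\le K(1+u^{1+\mu})$ and $\sum_jp_ju_j=1$, the left child contributes at most $K\alpha(1+\max_ju_j^\mu)$. Finally, $\max_ju_j\ge1$. $\square$

**Lemma 2**

1. Divide the classes of a node into two groups with proportions $m\in(0,1/2]$ and $1-m$. Suppose a split sends fractions $\tau$ and $\tau'$ of them to $L$, with $|\tau-\tau'|\ge2\gamma$. Then $S\ge c\gamma^2m^{1+b}$.
2. If the sample has advantage $\gamma$, the best candidate in an impure node has $S\ge c\gamma^2q^{1+b}$.

**Proof.** We have $|\tau-\alpha|=(1-m)|\tau-\tau'|\ge\gamma$. Put $u=\tau/\alpha$ and $v=(1-\tau)/(1-\alpha)$. Both are at most $1/m$. Jensen's inequality on the first group gives

$$C(\lambda)\ge m\{\alpha f(u)+(1-\alpha)f(v)\}.$$

One of $u,v$ is less than $1$, so (2) gives $C(\lambda)\ge cm\gamma^2$. This settles $\kappa=0$. For $\kappa=1$, (2) gives $f(x)\ge c(x-1)^2\max(1,x)^{-b}$ for all $x\ge0$. Hence $C(\lambda)\ge cm^{1+b}\gamma^2/\{\alpha(1-\alpha)\}$, and part 1 follows.

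For part 2, place the classes one at a time into the currently lighter of two groups. The proportions of the groups never differ by more than $\max_jp_j$, so $m\ge q/2$. Give each group weight $1/2$, spread evenly over its objects in the node. Definition 2 then supplies a candidate with $|\tau-\tau'|\ge2\gamma$. $\square$

## 3 An index for both families

We measure progress by an index that rewards purity and charges for small nodes. Its square root is suggested by the index $\sqrt{q(1-q)}$ of Kearns and Mansour (1999). Put

$$\zeta=\frac1{2(\ell+1)\log_2J},\qquad s=\frac{1-\zeta}{\ell},\qquad \phi=\sum_j\min(p_j,1-p_j)^s.$$

These choices give

$$\frac3{4\ell}\le s\le1-\zeta,\qquad s(1+\ell)\ge1+\frac1{2\ell},\qquad J^{1-s}\le2J^\nu. \tag{4}$$

The sum $\sum_j\min(p_j,1-p_j)$ lies between $q$ and $2q$. By concavity of $x^s$,

$$q\le\phi\le J^{1-s}(2q)^s\le4J^\nu q^s. \tag{5}$$

The first lemma concerns one class. It shows that a class which contributes much to $Z$ also lowers $\phi$, however rare that class is. Let $h(u)=su+1-s-u^s$.

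**Lemma 3** Let $0<\alpha\le1/2$, $0<r\le1$, $0\le u\le1/\alpha$ and $y=\alpha r\psi(u)$. Then

$$r^sh(u)\ge c\min(y,1)(\alpha^{-\zeta}-1).$$

**Proof.** Suppose $u\le2$. We have $h(1)=h'(1)=0$ and $h''(x)=s(1-s)x^{s-2}\ge s\zeta/4$ on $(0,2]$. Thus $h(u)\ge c\zeta\psi(u)$. Since $r^s\ge r$ and $\alpha^{-\zeta}-1\le\zeta/\alpha$,

$$r^sh(u)\ge c\zeta y/\alpha\ge cy(\alpha^{-\zeta}-1).$$

Now suppose $u>2$. For $x\ge1$ we have $h'(x)\ge s(1-x^{-\zeta})$. The right side is concave and vanishes at $1$, so integration gives

$$h(u)\ge\tfrac s2(u-1)(1-u^{-\zeta})\ge\tfrac s4\,u(1-u^{-\zeta}). \tag{6}$$

Put $t=\alpha u\le1$. From $\psi(u)\le u^{1+\ell}$ we get $r\ge y\alpha^\ell t^{-1-\ell}$. By (4),

$$r^su\ge y^s\alpha^{-\zeta}t^{1-s(1+\ell)}\ge y^s\alpha^{-\zeta}t^{-1/(2\ell)}. \tag{7}$$

Next, $\alpha^\zeta=t^\zeta u^{-\zeta}$ and $1-u^{-\zeta}\ge1-2^{-\zeta}\ge\zeta/2$. Therefore

$$\begin{aligned}1-\alpha^\zeta&\le(1-u^{-\zeta})+\zeta\log(1/t)\\&\le(1-u^{-\zeta})\{1+2\log(1/t)\}\le4\ell(1-u^{-\zeta})\,t^{-1/(2\ell)}.\end{aligned} \tag{8}$$

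Combining (6), (7) and (8) gives $r^sh(u)\ge\{s/(16\ell)\}y^s(\alpha^{-\zeta}-1)$. Finally, $y^s\ge\min(y,1)$. $\square$

**Lemma 4** There is a constant $c_0>0$, depending only on $\ell$, with the following property. Let $0<\beta\le1$ and $\theta=c_0\beta\zeta J^{-\nu}$, and give each node the index

$$\Phi=w^{1-\theta}\phi^{1/2}.$$

If a split of an impure node has $Z\ge\beta q$, then $\Phi_L+\Phi_R\le\Phi$.

**Proof.** Define

$$X=\alpha^{1-2\theta}+(1-\alpha)^{1-2\theta}-1,\qquad Y=1-\frac{\alpha\phi_L+(1-\alpha)\phi_R}{\phi}.$$

The Cauchy–Schwarz inequality gives $(\Phi_L+\Phi_R)^2\le(1+X)(1-Y)\Phi^2$. It is enough to show $X\le Y$. We compare both with $E=\alpha(\alpha^{-\zeta}-1)$.

Take $c_0\le1/2$, so that $2\theta\le\zeta$. Convexity of $x\mapsto\alpha^{-x}$ gives $\alpha^{1-2\theta}-\alpha\le(2\theta/\zeta)E$. Bernoulli's inequality gives $(1-\alpha)^{1-2\theta}-(1-\alpha)\le2\theta\alpha$. Since $E\ge\alpha\zeta\log2$,

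$$X\le5(\theta/\zeta)E=5c_0\beta J^{-\nu}E. \tag{9}$$

Let $I=\{j:p_j\le1/2\}$. For $j\in I$, put $r_j=p_j/q\le1$ and $y_j=\alpha r_j\psi(u_j)$. We claim that

$$\sum_{j\in I}y_j\ge2^{-\ell}\beta. \tag{10}$$

This is immediate if every class is in $I$. Otherwise one class, say class 1, has $p_1>1/2$ and hence $u_1<2$. By (1) and the Cauchy–Schwarz inequality, $p_1^2(u_1-1)^2\le q\sum_Ip_j(u_j-1)^2$. So $p_1\psi(u_1)\le2^{\ell-1}\sum_Ip_j\psi(u_j)$. Thus $Z\le2^\ell q\sum_Iy_j$, which gives (10).

The function $\min(x,1-x)^s$ is concave, so every class makes a nonnegative contribution to $\phi-\alpha\phi_L-(1-\alpha)\phi_R$. For $j\in I$, the contribution is at least

$$p_j^s\{1-\alpha u_j^s-(1-\alpha)v_j^s\}\ge\alpha p_j^sh(u_j),$$

by $v_j^s\le1+s(v_j-1)$ and (1). Now (5), Lemma 3 and (10) give

$$Y\ge\frac{\alpha}{4J^\nu}\sum_Ir_j^sh(u_j)\ge cJ^{-\nu}E\sum_I\min(y_j,1)\ge c\beta J^{-\nu}E.$$

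The last constant does not involve $c_0$. By (9), $X\le Y$ when $c_0$ is small enough. $\square$

## 4 Tree sizes

A tree can be large for two reasons. It may break the sample into very small nodes before the error falls, or it may spend many splits removing a few objects from a large node. The index controls the first effect. The second depends on $\rho$. Put

$$\Lambda=\gamma^{-2}\varepsilon^{-b}J^\nu\,\log J\,\log(J^\nu/\varepsilon),\qquad G(N)=\begin{cases}1&\rho<1\\ \log N&\rho=1\\ N^{1-1/\rho}&\rho>1.\end{cases}$$

**Theorem 1** There are constants $K_1$ and $K_2$, depending only on $\lambda$ and $\kappa$, for which the following holds. Let the sample have advantage $\gamma$, let $0<\varepsilon\le1/2$, and put $\delta=e^{-K_1\Lambda}$. Grow an $S$-tree by splitting exactly those nodes with $w\ge\delta$ and $q>\varepsilon/2$. Then

1. its error is at most $\varepsilon$;
2. it has at most $e^{K_2\Lambda}G(N)$ leaves.

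**Proof.** By Lemmas 1 and 2, every split of the tree has $Z\ge\beta q$, with $\beta=c\gamma^2\varepsilon^b\le1$. By Lemma 4 and (5), the indices of the leaves sum to at most $2J^{\nu/2}$.

Leaves with $q\le\varepsilon/2$ contribute at most $\varepsilon/2$ to the error. Any other leaf has $w<\delta$, so $wq\le w\phi^{1/2}\le\delta^\theta\Phi$. For large $K_1$ we have $\theta K_1\Lambda\ge3\log(J^\nu/\varepsilon)$. These other leaves then contribute at most $2J^{\nu/2}\delta^\theta\le2\varepsilon^3\le\varepsilon/2$. This proves part 1.

For part 2, note that $J$, $1/\gamma$, $1/\varepsilon$ and $1/\delta$ are all at most $e^{K\Lambda}$. By Lemma 2, every split of the tree has $S\ge c\gamma^2\varepsilon^2$.

Suppose $\rho<1$. Let $\mu$ be the midpoint of $\max(\lambda,0)$ and $1+\kappa$. Lemma 1 and $u_j\le1/\alpha$ give $\alpha^{1+\kappa-\mu}\ge c\gamma^2\varepsilon^2$ at every split. Every leaf therefore has mass at least $e^{-K\Lambda}$, and the bound follows.

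Suppose $\rho\ge1$. Divide the internal nodes into chains. A chain starts at the root or at a left child and continues through right children. If a chain starts at mass $w$, the left children along it have masses at most $w/2$ with sum at most $w$. Their squared masses sum to at most $w^2/2$. So the squared starting masses of all chains sum to at most $2$, and there are at most $2/\delta^2$ chains.

It remains to bound the length of a chain. By Lemma 1 with $\mu=\lambda$, each split has a class $j$ with

$$t_j^\lambda\ge\xi\alpha^{\lambda-1-\kappa},\qquad \xi=c\gamma^2\varepsilon^2\le1.$$

Charge the split to that class. Suppose the node holds $n$ objects of class $j$, of which $k\ge1$ go left. Then $t_j=k/n$ and $\alpha\ge k/N$. With $B=N^{1-1/\rho}$, we obtain $k^{1+\kappa}\ge\xi(n/B)^\lambda$. Hence

$$k\ge\max\{1,\ \xi(n/B)^\rho\}.$$

Along a chain, $n$ never increases. So class $j$ is charged at most $B$ times while $n\le B$. It is charged at most $1+2^{i(1-\rho)}B/\xi$ times while $2^iB<n\le2^{i+1}B$. Summing over $0\le i\le\log_2N$ gives at most $KG(N)/\xi$ charges. The tree thus has at most $KJ\,G(N)/(\xi\delta^2)$ internal nodes. $\square$

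**Remark.** For two classes, the factor $G(N)$ can be dropped. Indeed, every node that is split then has $u_j\le1/p_j\le2/\varepsilon$. For $\rho\ge1$, Lemma 1 gives $\alpha^{1+\kappa}\ge c\gamma^2\varepsilon^{2+\lambda}$, and the argument for $\rho<1$ applies.

## 5 Case studies

Four examples show that the terms of Theorem 1 reflect real behavior. Each is described by a distribution with rational probabilities, which is realized exactly by repeating objects. Its predictors are called *decoys*. A tree is called *$x$-fragmented* if it has at least $e^x$ leaves and splits some node of mass at most $e^{-x}$.

In three of the examples the advantage is supplied by majority votes, a device familiar from Freund (1995). Fix an odd $n\ge3$. For each division of the classes into two groups, add a *committee* of $n$ further predictors. On each object, a uniformly chosen set of $(n+1)/2$ members reports the correct group and the rest report the wrong one. These sets are independent of each other, of the class and of the decoys.

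Under any weighting, the members have average error $1/2-1/(2n)$. So the sample has advantage $1/(2n)$. In a node defined by decoys alone, a member has $t_j=1/2\pm1/(2n)$ for every $j$. Then $\alpha\ge1/3$ and $u_j\le2$. If class 1 is the largest, (2) gives

$$S\le K\sum_jp_j(t_j-\alpha)^2\le K\sum_jp_j(t_j-t_1)^2\le Kq/n^2. \tag{11}$$

A majority of three can be read by a tree with six leaves, and $\lceil\log_2J\rceil$ divisions identify the class. Hence, for $n=3$, some tree with at most $6J^3$ leaves has no error. The large sizes in the first two examples are therefore caused by the criterion.

### 5.1 One rare class

**Theorem 2** Let $\rho\ge1$. For every large $N$, there is a three-class sample with at most $N$ objects and advantage $1/6$ on which every $S$-tree with error at most $1/3$ has at least $cG(N)$ leaves.

**Proof.** Take $n_0=\lfloor N/70\rfloor$ objects from each of classes 1 and 2, and $m\le n_0/2$ objects from class 3. Partition class 3 into blocks, and let the decoys be the indicators of the blocks. Add committees of three. This repeats each object $27$ times, so there are at most $N$ objects. The counts below refer to objects before repetition.

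Consider a node obtained from the root by removing a proper subset of the blocks. There $p_3\le1/5$, and the indicator of a remaining block has $u_3=1/p_3$. We show that some decoy beats every committee member in such a node. An $S$-tree must then remove all blocks, one at a time, before it can divide classes 1 and 2. If it does not, its error is at least $2/5$. So it suffices to have $cG(N)$ blocks.

For $\rho>1$, use blocks of one object. Let the node hold $n'\ge2n_0$ objects, of which $m'$ are in class 3. By (2), a remaining decoy has

$$S\ge c\alpha^{1+\kappa}p_3u_3^{1+\lambda}=c\,(n')^{\lambda-1-\kappa}(m')^{-\lambda}\ge c\,(n_0^{1-1/\rho}/m)^\lambda.$$

This exceeds the bound (11) if $m=\lfloor c'n_0^{1-1/\rho}\rfloor$ and the constant $c'$ is small.

For $\rho=1$, use blocks of sizes $1,2,4,\dots$, as many as $m\le n_0/2$ permits. The largest remaining block always holds a fraction $t\ge1/2$ of what remains of class 3, and its indicator has $\alpha=tp_3$. For $\lambda=1$ and $\lambda=2$, the function $f(u)$ equals $(u-1)^2/2$ and $(u-1)^2(u+2)/6$, respectively. Keeping only the term of class 3 in $L$, this decoy has

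$$C(1)\ge\frac{t(1-p_3)^2}{2}\ge\frac4{25},\qquad D(2)\ge\frac{(1-\alpha)t^2(1-p_3)^2}{6}\ge\frac8{375}.$$

A committee member has $V=\sum_jp_j(t_j-\alpha)^2\le1/36$ and $u_j,v_j\le2$. Its values satisfy

$$C(1)=\frac{V}{2\alpha(1-\alpha)}\le\frac1{16},\qquad D(2)\le\frac{2V}3\le\frac1{54}.$$

In both cases the decoy wins. $\square$

### 5.2 Many classes of equal size

For $\rho>1$, large trees also occur when no class is rarer than another.

**Theorem 3** Let $\rho>1$. For every large $J$, there is a sample with $J$ classes of equal size and advantage $1/6$ on which every $S$-tree with error at most $1/2$ is $(cJ^\nu\log J)$-fragmented.

**Proof.** Here $\ell=\lambda-\kappa>1$. Let $a=1/\lceil AJ^{1/\ell}\rceil$, where $A$ is a large constant. Then $aJ\to\infty$ as $J\to\infty$. There is one decoy for each class. Decoy $j$ equals $1$ on class $j$, and it equals $1$ with probability $a$ on every other class. The decoys are independent given the class. Add committees of three.

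Consider a node defined by $d$ decoys, of which $z$ equal $1$. A class has relative weight $1$ if its decoy is unused, $1/a$ if its decoy equals $1$, and $0$ otherwise. The total weight is $W=J-d+z/a$, and the node has mass $a^z(1-a)^{d-z}W/J$.

Put $H=\lfloor aJ/4\rfloor$. Call the node *early* if $d\le J/2$ and $z\le H$. Then $J/2\le W\le2J$, so

$$q\ge1-2/(aJ),\qquad w\le2a^z.$$

For large $J$, an unused decoy $j$ in an early node has $\alpha=a+(1-a)/W\in[a,2a]$ and $u_j=1/\alpha\ge2$. By (2),

$$S\ge c\alpha^{1+\kappa}p_ju_j^{1+\lambda}=c\alpha^{-\ell}/W\ge cA^\ell.$$

For large $A$ this exceeds the bound (11). Thus an $S$-tree splits early nodes only by decoys.

Send a random object down the tree. Stop it at the first node that is a leaf, or has $z=H$, or has $d=\lfloor J/2\rfloor$. This node is early. Since the error is at most $1/2$, the node is a leaf with probability at most $1/2+o(1)$.

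Each decoy on the path equals $1$ with conditional probability at least $a$. So the probability of stopping with $d=\lfloor J/2\rfloor$ and $z<H$ is at most the probability that a binomial $(\lfloor J/2\rfloor,a)$ variable is less than $H$. This tends to $0$ by Chebyshev's inequality.

Hence, with probability at least $1/4$, the object stops in an internal node with $z=H$. These stopping nodes are disjoint and have mass at most $2a^H$ each. There are at least $a^{-H}/8$ of them, and $H\log(1/a)\ge cJ^\nu\log J$. $\square$

### 5.3 A perfect split that is passed over

Let $g(x)=x^b$ for $\lambda\ne0$, and $g(x)=x\log(1/x)$ for $\lambda=0$.

**Theorem 4** Let $S=D(\lambda)$ with $\lambda<1$. For every small $\varepsilon$, there is a two-class sample in which one candidate classifies perfectly, but every $S$-tree with error at most $\varepsilon$ is $\{c/g(\varepsilon)\}$-fragmented.

**Proof.** Give class 1 a rational proportion in $[2\varepsilon,3\varepsilon]$. Let the class indicator be a candidate, so that the advantage is $1/2$. For a large constant $A$, choose a rational $a>0$ with $Ag(\varepsilon)\le a^2\le2Ag(\varepsilon)$. Take $\varepsilon$ so small that $a\le1/4$ and $100\varepsilon\le1/4$. There are $d=\lfloor1/(8a^2)\rfloor$ decoys, independent given the class. Each equals $1$ with probability $1/2+a$ on class 1 and $1/2$ on class 2.

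Consider a node defined by decoys, in which class 1 has proportion $p\le100\varepsilon$. By (2), the perfect split has

$$\frac{S}{p(1-p)}=p^2f(1/p)+2p(1-p)f(0)+(1-p)^2f\{1/(1-p)\}\le Kg(\varepsilon).$$

An unused decoy has $u_j,v_j\le2$, so its value is at least $c\sum_jp_j(t_j-\alpha)^2=cp(1-p)a^2$. For large $A$, the decoy wins.

Let $U$ be the likelihood ratio of class 1 to class 2 for the decoys on a path. If $U<16$, then $p\le100\varepsilon$. Send a random object of class 1 down the tree. Stop it at the first node that has $U\ge16$, or is a leaf, or has depth $d$. Until then it meets only decoys. Each of them multiplies $U$ by $1\pm2a$, a factor with conditional mean $1+4a^2$. So the stopped value of $U$ has mean at most $(1+4a^2)^d<2$, and it reaches $16$ with probability at most $1/8$.

If the object stops in a leaf with $U<16$, it is misclassified. This has probability at most $1/2$, because the error is at most $\varepsilon$. So with probability at least $3/8$ it stops in an internal node of depth $d$. Such a node holds at most a fraction $(3/4)^d$ of each class. There are thus at least $\frac38(4/3)^d$ such nodes, each of mass at most $(3/4)^d$. Finally, $d\ge c/g(\varepsilon)$. $\square$

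**Remark.** The example is consistent with exclusivity preference, which compares splits having the same $\alpha$. For $\lambda<1$, Theorem 4 of Shih (1999) should be read as a comparison among splits that keep every class whole.

### 5.4 Parity blocks

When $b=\nu=0$, the exponent in Theorem 1 is $\Lambda=\gamma^{-2}\log J\log(1/\varepsilon)$. The last example shows that this product has the right order when $J$ is large.

**Theorem 5** Let $b=0$, let $\gamma$ and $\varepsilon$ be sufficiently small, and let $J\ge\{\gamma^{-2}\log(1/\varepsilon)\}^2$. There is a sample with at most $J$ classes and advantage $\gamma$ on which every $S$-tree with error at most $\varepsilon$ is $\{c\gamma^{-2}\log J\log(1/\varepsilon)\}$-fragmented.

**Proof.** For a large constant $A\ge4$, choose a rational $a\in[A\gamma^2,2A\gamma^2]$. We may assume $a\le1/2$ and $\varepsilon\le1/64$. Let $M$ be the largest integer with $(1-a)^M\ge8\varepsilon$, and let $k=\lceil\frac12\log_2J\rceil$. Then

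$$\frac{\log(1/\varepsilon)}{8a}\le M\le\frac{\log(1/\varepsilon)}a\le\frac{\sqrt J}4.$$

The decoys form $2M$ blocks of $k+1$ bits. An object belongs to group $i\in\{1,\dots,2M\}$ with probability $m_i$ proportional to $(1-a)^i$. Given this group, block $i$ is a uniform string of odd parity and the other blocks are uniform strings of even parity, all independent. The class consists of $i$ and the contents of block $i$. There are $2M2^k\le J$ classes. Add committees whose size is the largest odd $n\le1/(2\gamma)$.

Consider a node defined by decoys. If some block has been read completely and is odd, the node is pure. Otherwise, let $d$ be the number of bits read, counting at most $k$ in each block. Group $i$ has mass $m_i2^{-d}$ in the node if its block has an unread bit, and mass $0$ if not. The heaviest group present thus has proportion $\pi\ge a$.

Suppose the node is impure. If the block of the heaviest group has at least two unread bits, any one of them has $\alpha=1/2$ and $u_j\in\{0,2\}$ on that group. So $S\ge c\pi$. If the block has one unread bit, the group is a single class, and this bit separates it from all others. Then $q\le1-\pi$, and part 1 of Lemma 2 gives $S\ge c\pi(1-\pi)$. In both cases $S\ge caq$. For large $A$ this exceeds the bound (11), which is at most $K\gamma^2q$. Hence an $S$-tree uses only decoys.

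Send down the tree a random string whose blocks are independent, uniform and all even. Each leaf that it can reach is reached with probability $2^{-d}$. If $d<kM$, at least $M$ blocks have two or more unread bits. Their probabilities $m_i$ sum to at least $(1-a)^M/2\ge4\varepsilon$. At least half of each such group is misclassified in the leaf, so the leaf contributes at least $2\varepsilon\,2^{-d}$ to the error.

The string therefore reaches a leaf with $d\ge kM$ with probability at least $1/2$. There are at least $2^{kM-1}$ such leaves, and their parents have mass at most $2^{1-kM}$. $\square$

### 5.5 Comparison of the criteria

Call a criterion *efficient* if, for each $\gamma$ and $J$, there is a polynomial $P$ with the following property. On every sample with advantage $\gamma$ and at most $J$ classes, and for every $\varepsilon\in(0,1/2]$, some $S$-tree with at most $P(1/\varepsilon)$ leaves has error at most $\varepsilon$.

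**Corollary 1** $C(\lambda)$ is efficient if and only if $-1<\lambda<1$. $D(\lambda)$ is efficient if and only if $1\le\lambda<2$. In these ranges, $(1/\varepsilon)^{K\gamma^{-2}\log J}$ leaves suffice.

**Proof.** The two ranges are those with $b=0$ and $\rho<1$. There $\nu=0$ and $G(N)=1$, so Theorem 1 gives the bound. Theorem 2 excludes $\rho\ge1$, and Theorem 4 excludes $b>0$. $\square$

Theorems 1 to 4 also give the rates. Over samples with advantage $\gamma$ and at most $J$ classes, let $F$ be the supremum of the reciprocal of the smallest node mass that must be split to reach error $\varepsilon$. Let $T$ be the largest number of leaves needed, over such samples with at most $N$ objects. In each column below, the remaining parameters are fixed, with $\gamma\le1/6$, $\varepsilon\le1/3$ and $J\ge3$.

| Criterion | $F$ as $\varepsilon\to0$ | $F$ as $J\to\infty$ | Order of $T$ as $N\to\infty$ |
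|---|---|---|---|
| $C(\lambda)$, $\lambda<1$ | $\varepsilon^{-O(1)}$ | $J^{O(1)}$ | $1$ |
| $C(1)$ | $\varepsilon^{-O(1)}$ | $J^{O(1)}$ | $\log N$ |
| $C(\lambda)$, $\lambda>1$ | $\varepsilon^{-O(1)}$ | $\exp(J^{1-1/\lambda+o(1)})$ | $N^{1-1/\lambda}$ |
| $D(\lambda)$, $\lambda\le0$ | $\exp(\varepsilon^{-1+o(1)})$ | $J^{O(1)}$ | $1$ |
| $D(\lambda)$, $0<\lambda<1$ | $\exp(\varepsilon^{\lambda-1+o(1)})$ | $J^{O(1)}$ | $1$ |
| $D(\lambda)$, $1\le\lambda<2$ | $\varepsilon^{-O(1)}$ | $J^{O(1)}$ | $1$ |
| $D(2)$ | $\varepsilon^{-O(1)}$ | $J^{O(1)}$ | $\log N$ |
| $D(\lambda)$, $\lambda>2$ | $\varepsilon^{-O(1)}$ | $\exp(J^{1-1/(\lambda-1)+o(1)})$ | $N^{1-2/\lambda}$ |

In the rows where $T$ is bounded in $N$, the entries for $F$ also hold for $\sup_NT$.

## 6 Conclusions

All members of Shih's families have exclusivity preference, but under the weak hypothesis assumption their worst-case trees differ greatly. The Freeman–Tukey criterion $C(-1/2)$ and the Cressie–Read criterion $C(2/3)$ are efficient, as is the entropy criterion between them. The chi-squared criterion lies just outside the efficient range of the first family, since one rare class can cost it a number of splits of order $\log N$. The MPI criterion is the lowest efficient member of the second family. Below it, the reward for balance can outweigh a perfect split in exponentially many nodes.

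These results concern resubstitution error in the worst case. They do not rank the criteria on a given data set or bound prediction error. Logarithmic factors remain undetermined inside the exponential entries of the table, and the constants in the polynomial exponents have not been optimized.

## References

- Breiman, L. (1996). Some properties of splitting criteria, *Machine Learning* **24**: 41–47.
- Choromanska, A., Choromanski, K. and Bojarski, M. (2016). On the boosting ability of top-down decision tree learning algorithm for multiclass classification, arXiv:1605.05223.
- Choromanska, A. and Langford, J. (2015). Logarithmic time online multiclass prediction, *Advances in Neural Information Processing Systems* **28**.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority, *Information and Computation* **121**: 256–285.
- Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms, *Journal of Computer and System Sciences* **58**: 109–128.
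- Read, T. R. C. and Cressie, N. A. C. (1988). *Goodness-of-Fit Statistics for Discrete Multivariate Data*, Springer-Verlag, New York.
- Schapire, R. E. (1997). Using output codes to boost multiclass learning problems, *Proceedings of the 14th International Conference on Machine Learning*, Morgan Kaufmann, pp. 313–321.
- Shih, Y.-S. (1999). Families of splitting criteria for classification trees, *Statistics and Computing* **9**: 309–315.
- Takimoto, E. and Maruoka, A. (2003). Top-down decision tree learning as information based boosting, *Theoretical Computer Science* **292**: 447–464.
- Taylor, P. C. and Silverman, B. W. (1993). Block diagrams and splitting criteria for classification trees, *Statistics and Computing* **3**: 147–161.
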